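\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Exact Volume Criterion for the Mean-Square Stabilization\\
of Linear Time-Varying Plants under Poissonian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-square stabilizability of a linear time-varying plant under Poissonian sampling is known to be equivalent to a differential linear matrix inequality on an infinite horizon. We eliminate the unknown matrices from this condition. The plant is deterministic, with bounded measurable coefficients known in advance, and its inputs are refreshed by any number of independent clocks with bounded rates. It is uniformly exponentially mean-square stabilizable if and only if, on every moving quotient of the space of states and held inputs, twice the growth rate of volume stays below the sum of the clock rates weighted by their regularized input ranks, uniformly over windows of fixed length. When the coefficients are continuous functions of a flow on a compact space, the test becomes a condition on invariant subbundles. For each ergodic measure we also determine all the growth exponents of the associated Riccati equation. For such plants with one input and a unique continuation property, the critical sampling rate is twice the maximal sum of the positive Lyapunov exponents. Finally, no sampling scheme whose intervals have conditional densities of uniformly bounded variation can lower this factor two for all plants, even in the almost sure sense.
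\end{abstract}

\section{Introduction}

The second-order moment of a linear stochastic system obeys a linear equation that preserves the cone of positive semidefinite matrices. Briat \cite{Briat21} built a unified stability theory on this fact, and asked whether such matrix-valued systems have characterizations as simple as those of linear positive systems. For time-invariant stability he gives spectral conditions. For time-varying stabilization the answer is a differential linear matrix inequality, or a Riccati equation as in \cite{Dragan13}, for which a bounded solution must be found on the whole half-line. One of his applications is a time-varying plant whose input is held between the ticks of a Poisson clock \cite[Section 3.5.4]{Briat21}. The inequality obtained there is exact, but it does not reveal which feature of the plant determines how fast the clock has to be.

Random sampling has been studied since the 1950s; see the survey \cite{Tanwani18}. For time-invariant plants, an exact convex condition under Poissonian sampling is given in \cite{Huff22}. Riccati conditions for the related problem of control-dependent noise are given in \cite{Willems76,Cheng26}. Explicit thresholds in terms of the unstable poles are known for a single noisy or lossy channel \cite{Sinopoli04,Elia05,Braslavsky07}, and for several channels whose capacities can be allocated \cite{Xiao12}. The closest time-varying work is that of Diwadkar and Vaidya \cite{Diwadkar14}. For discrete-time plants and an uncertain channel, they derive a necessary condition involving the positive Lyapunov exponents. To our knowledge, no necessary and sufficient condition of this kind is available for general time-varying plants.

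The objective of this paper is to provide one. Take any subspace of the state space, transport it by the free dynamics, and consider the quotient by it. Theorem \ref{th:main} states that uniform exponential mean-square stabilization is possible exactly when every such quotient satisfies
\begin{equation}\label{eq:informal}
2\times(\text{logarithmic growth rate of volume})<\sum_j(\text{rate of clock }j)\times(\text{rank of input }j\text{ on the quotient})
\end{equation}
on average, uniformly over windows of fixed length. The rank has to be regularized, so that very weak directions count for little. The coefficients need only be bounded, measurable and known in advance. Necessity holds for all causal controls of locally finite energy, and sufficiency is achieved by linear feedback. State-dependent Brownian noise, which \cite{Briat21} allows, is not covered.

We then consider coefficients generated continuously by a flow on a compact space. This includes continuous periodic and almost periodic plants. Here \eqref{eq:informal} need only be checked on the invariant subbundles of ergodic measures, with the ordinary rank (Theorem \ref{th:uniform}). The same quantities give all the exponents of the nonlinear Riccati flow (Theorem \ref{th:spectrum}). For constant coefficients these subbundles are ordinary invariant subspaces. We claim no novelty for that special case.

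For sampled-data plants, the relevant rank turns out to be that of a step response rather than that of the input matrix. As a result, a fully actuated periodic plant can need twice the rate required by each of its frozen versions. With one input and a unique continuation property, the critical rate is $2h$, where $h$ is the maximal sum of the positive Lyapunov exponents (Corollary \ref{cor:entropy}). Theorem \ref{th:clocks} shows that the factor two is a worst-case limit for all sampling schemes with a given amount of smooth jitter, including self-triggered ones.

The necessity of \eqref{eq:informal} follows from a determinant computation of the kind used in \cite{Diwadkar14}. The main difficulty is sufficiency, because the eigenspaces of the Riccati solution do not follow the free dynamics. They nearly do so across a wide spectral gap, and we construct a potential function that sees only wide gaps. The principle that inequalities on subobjects are the only obstruction to the existence of a metric comes from the theory of vector bundles \cite{HN75,UY86} and of Brascamp--Lieb inequalities \cite{BCCT08}. We also borrow the sum-and-intersection argument of \cite{HN75} and the use of empirical measures from \cite{Sturman00}.\\

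\noindent\textbf{Outline.} Section \ref{sec:prelim} collects some matrix facts. Section \ref{sec:LTV} proves the criterion for measurable coefficients, and Section \ref{sec:flow} treats coefficients driven by a flow. Sampled-data plants are studied in Section \ref{sec:appl}.\\

\noindent\textbf{Notations.} We write $\preceq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. We set $|z|_P^2:=z^\T Pz$ and $x^+:=\max\{x,0\}$. The orthogonal projector onto a subspace $U$ is $\Pi_U$. The set $\G$ of all subspaces of $\R^n$ is compact for the distance $\|\Pi_U-\Pi_V\|$.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Regularized rank]
For $Z\succeq0$ with eigenvalues $x_i$, let $r_0(Z):=\rank Z$ and, for $\eps>0$,
\[
r_\eps(Z):=\tr\big(Z(Z+\eps I)^{-1}\big)=\sum_i\frac{x_i}{x_i+\eps}.
\]
\end{definition}

\begin{proposition}\label{prop:rank}
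Let $Z,Z'\succeq0$ have the same size, at most $n$, and let $x_i$ be the eigenvalues of $Z$.
\begin{enumerate}[(a)]
\item We have $r_\eps(Z)\uparrow r_0(Z)$ as $\eps\downarrow0$. If $Z\preceq Z'$, then $r_\eps(Z)\le r_\eps(Z')$. For $\eps>0$, $|r_\eps(Z)-r_\eps(Z')|\le n\|Z-Z'\|/\eps$.
\item For all $\xi>0$ and $\eps\ge0$, $\sum_i\min\{1,\xi x_i\}\le r_\eps(Z)+n\xi\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $x/(x+\eps)$ is increasing and $1/\eps$-Lipschitz on $[0,\infty)$, so (a) follows from Weyl's inequalities. Statement (b) is clear for $\eps=0$, so let $\eps>0$. If $\xi x\le1$, then $\xi x-\frac{x}{x+\eps}=\frac{x}{x+\eps}(\xi x+\xi\eps-1)\le\xi\eps$. If $\xi x\ge1$, then $1-\frac{x}{x+\eps}\le\eps/x\le\xi\eps$.
\end{proof}

\begin{definition}
For $P\succ0$ of size $n$, let $\ell_1(P)\ge\dots\ge\ell_n(P)$ be the logarithms of its eigenvalues. We set $L_0(P):=0$ and
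\[
L_k(P):=\sum_{i\le k}\ell_i(P),\qquad L(P):=\max_{0\le k\le n}L_k(P)=\sum_i\ell_i(P)^+.
\]
\end{definition}

We use three standard facts of matrix analysis; see e.g.\ \cite{Bhatia97}.
\begin{enumerate}[(F1)]
\item If $Y\in\R^{n\times k}$ has rank $k$, then $\log\det(Y^\T Y)-\log\det(Y^\T P^{-1}Y)\le L_k(P)$. This follows from Cauchy interlacing.
\item If $k=n$ or $\ell_k(P)>\ell_{k+1}(P)$, then $L_k$ is smooth near $P$. Its differential is $W\mapsto\tr(P^{-1}\Pi W)$, where $\Pi$ is the spectral projector for the $k$ largest eigenvalues.
\item If $\dim U=\dim V$, then $\|\Pi_U-\Pi_V\|=\|\Pi_V(I-\Pi_U)\|$.
\end{enumerate}

\section{Linear Time-Varying Systems with Random Actuation}\label{sec:LTV}

This section introduces a class of systems that contains sampled-data plants with Poissonian sampling. Theorem \ref{th:twosided} bounds the solution of its Riccati equation from both sides by open-loop quantities. The stabilizability criterion is deduced in Theorem \ref{th:main}, and the best decay rate in Corollary \ref{cor:rate}.

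\subsection{Preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
\mathrm{d}z(t)=A(t)z(t)\dd t+\sum_{j=1}^NE_j(t)v_j(t)\dd\eta_j(t),\qquad z(s)=z_0\in\R^n,\quad t\ge s\ge0,
\end{equation}
where the $\eta_j$ are independent Poisson processes with rates $\lambda_j(t)\ge0$. The functions $A$, $E_j$ and $\lambda_j$ are deterministic and measurable. For some $a,\Lambda>0$ they satisfy
\[
\|A(t)\|\le a,\qquad \sum_j\lambda_j(t)\le\Lambda,\qquad E_j(t)^\T E_j(t)=I.
\]
We set $c:=2a+\Lambda$. At a tick of clock $j$, the controller may thus move the state along the range of $E_j(t)$.

We only use that the processes $M_j(t):=\eta_j(t)-\int_0^t\lambda_j$ are mutually orthogonal square-integrable martingales with $\langle M_j\rangle_t=\int_0^t\lambda_j$, in a filtration satisfying the usual conditions. The results therefore also cover independent L\'evy actuation noises with mean $b_j\ne0$ and variance $\sigma_j^2\in(0,\infty)$ per unit time. After rescaling $v_j$, these correspond to $\lambda_j=b_j^2/\sigma_j^2$.

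A control is \emph{admissible} if it is predictable and $\E\int_s^t\lambda_j|v_j|^2<\infty$ for all $j$ and $t$. It may be nonlinear, randomized and history dependent. For such a control and a Lipschitz function $P(\cdot)\succ0$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\E|z(t)|^2_{P(t)}=|z_0|_{P(s)}^2+\E\int_s^t\Big[z^\T(\dot P+A^\T P+PA)z+\sum_j\lambda_j\big(|z+E_jv_j|_P^2-|z|_P^2\big)\Big]\dd\tau .
\end{equation}
Under a feedback $v_j(t)=K_j(t)z(t^-)$ with bounded gains, the moment $X:=\E[zz^\T]$ solves
\begin{equation}\label{eq:moment}
\dot X=AX+XA^\T+\sum_j\lambda_j(J_jXJ_j^\T-X),\qquad J_j:=I+E_jK_j,
\end{equation}
which is a matrix-valued system of the form studied in \cite{Briat21}.

\begin{definition}\label{def:stab}
The system \eqref{eq:sys} is \emph{uniformly exponentially mean-square stabilizable}, or \emph{stabilizable} for short, if there exist $\alpha,\beta>0$ with the following property. For all $s\ge0$ and $z_0\in\R^n$, some admissible control yields $\E|z(t)|^2\le\beta e^{-\alpha(t-s)}|z_0|^2$ for all $t\ge s$.
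\end{definition}

Let $\Phi(t,s)$ be the transition matrix of $A$. The \emph{adjoint family} through $U\in\G$ at time $s$ is $U(\tau):=\Phi(s,\tau)^\T U$. It is spanned by the columns of a full-rank solution of $\dot Y=-A^\T Y$, for which
\begin{equation}\label{eq:liouville}
\frac{\mathrm d}{\mathrm d\tau}\log\det(Y^\T Y)=-2\tr(A\Pi_{U(\tau)}).
\end{equation}
The complement $U(\tau)^\perp$ is transported by $\Phi$. On the quotient $\R^n/U(\tau)^\perp$, volume grows at the logarithmic rate $\tr(A\Pi_{U(\tau)})$, and input $j$ has rank $r_0(E_j^\T\Pi_{U(\tau)}E_j)=\dim E_j^\T U(\tau)$.

\begin{definition}[Volume balance]
For $\eps\ge0$, $U\in\G$ and $s\le t$, let
\begin{gather*}
f_\eps(t,U):=2\tr(A(t)\Pi_U)-\sum_j\lambda_j(t)\,r_\eps\big(E_j(t)^\T\Pi_UE_j(t)\big),\\
d_\eps(s,t,U):=\int_s^tf_\eps\big(\tau,\Phi(s,\tau)^\T U\big)\dd\tau,\qquad D_\eps(s,t):=\sup_{U\in\G}d_\eps(s,t,U).
\end{gather*}
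\end{definition}

The choice $U=\{0\}$ shows that $D_\eps\ge0$. By Proposition \ref{prop:rank}, $f_\eps\downarrow f_0$ as $\eps\downarrow0$ and, for $\eps>0$,
\begin{equation}\label{eq:lip}
|f_\eps(t,U)-f_\eps(t,V)|\le n(2a+\Lambda/\eps)\|\Pi_U-\Pi_V\|.
\end{equation}

\subsection{Analysis of the Riccati equation}

Let $S_j(P):=PE_j(E_j^\T PE_j)^{-1}E_j^\T P$ and consider the backward equation
\begin{equation}\label{eq:ric}
-\dot P=A^\T P+PA-\sum_j\lambda_jS_j(P),\qquad P(t)=I.
\end{equation}

\begin{proposition}\label{prop:ric}
Equation \eqref{eq:ric} has a unique positive definite solution $P(\cdot)=P(\cdot\,;t)$ on $[0,t]$, and the following statements hold.
\begin{enumerate}[(a)]
\item We have $P(s)\preceq\Phi(\tau,s)^\T P(\tau)\Phi(\tau,s)$ for $s\le\tau\le t$, and each $\ell_i(P(\cdot))$ is $c$-Lipschitz.
\item The minimum of $\E|z(t)|^2$ over admissible controls is $|z_0|^2_{P(s;t)}$. It is attained by the gains $K_j=-(E_j^\T PE_j)^{-1}E_j^\T P$.
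\item Replacing $A$ by $A-\gamma I/2$ multiplies $P(s;t)$ by $e^{-\gamma(t-s)}$, preserves the adjoint families, and subtracts $\gamma\dim U$ from $f_\eps(\cdot,U)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The maps $S_j$ are smooth on the positive definite cone, so a unique local solution exists. Since $0\preceq S_j(P)\preceq P$, the matrix $W(\tau):=\Phi(\tau,s)^\T P(\tau)\Phi(\tau,s)$ satisfies $0\preceq\dot W\preceq\Lambda W$. Hence
\[
e^{-\Lambda(\tau-s)}W(\tau)\preceq P(s)\preceq W(\tau).
\]
The singular values of $\Phi(\tau,s)$ lie between $e^{-a(\tau-s)}$ and $e^{a(\tau-s)}$. The Courant--Fischer theorem then gives (a), and these bounds give global existence.

The minimum of $|z+E_jv|_P^2-|z|_P^2$ over $v$ is $-z^\T S_j(P)z$, and it is attained at $v=K_jz$. So (b) follows from \eqref{eq:ito}. Statement (c) follows from the homogeneity of $S_j$.
\end{proof}

Every adjoint family gives a lower bound on the solution.

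\begin{lemma}\label{lem:lower}
If $\dim U=k\ge1$ and $\eps\ge0$, then
\[
d_\eps(s,t,U)\le L_k(P(s;t))+\eps n\Lambda(t-s)e^{2c(t-s)}.
\]
\end{lemma}
\begin{proof}
Let $Y$ be an $n\times k$ adjoint solution spanning $U$ at time $s$, and let $Q:=P^{-1}$. From \eqref{eq:ric},
\[
\dot Q=AQ+QA^\T-\sum_j\lambda_jE_j(E_j^\T PE_j)^{-1}E_j^\T .
\]
The terms in $A$ cancel in the derivative of $Y^\T QY$. With $\hat P:=Y(Y^\T QY)^{-1}Y^\T$, we obtain
\[
\frac{\mathrm d}{\mathrm d\tau}\log\det(Y^\T QY)=-\sum_j\lambda_j\rho_j,\qquad\rho_j:=\tr\big[(E_j^\T PE_j)^{-1}E_j^\T\hat PE_j\big].
\]
Using \eqref{eq:liouville}, $Q(t)=I$ and (F1), we get
\begin{equation}\label{eq:det}
\int_s^t\Big[2\tr(A\Pi_{U(\tau)})-\sum_j\lambda_j\rho_j\Big]\dd\tau=\log\frac{\det(Y^\T Y)(s)}{\det(Y^\T QY)(s)}\le L_k(P(s;t)).
\end{equation}

It remains to bound $\rho_j$. The matrix $P^{-1/2}\hat PP^{-1/2}$ is an orthogonal projector, so $\hat P\preceq P$. We also have $\hat P\preceq\|P\|\Pi_{U(\tau)}$, and the condition number of $P$ on $[s,t]$ is at most $\xi:=e^{2c(t-s)}$. Let $x_1\ge x_2\ge\dots$ be the eigenvalues of $E_j^\T\Pi_{U(\tau)}E_j$. By the Courant--Fischer theorem, the $i$-th largest eigenvalue of the matrix whose trace is $\rho_j$ is at most $\min\{1,\xi x_i\}$. Proposition \ref{prop:rank}(b) gives $\rho_j\le r_\eps(E_j^\T\Pi_{U(\tau)}E_j)+n\xi\eps$. Substituting this into \eqref{eq:det} proves the lemma.
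\end{proof}

Across a wide spectral gap, a bound in the opposite direction holds.

\begin{lemma}\label{lem:gap}
Let $T>0$ and $\eps\in(0,1)$. There exists $g>0$, depending only on $n,a,\Lambda,T,\eps$, with the following property. Let $P=P(\cdot\,;t)$, $s+T\le t$ and $1\le k\le n$. Assume that $k=n$ or $\ell_k(P(s))-\ell_{k+1}(P(s))\ge2g$. Then
\[
L_k(P(s))\le L_k(P(s+T))+D_\eps(s,s+T)+1.
\]
\end{lemma}
\begin{proof}
Choose $g$ so large that $\delta:=e^{3cT-2g}$ satisfies $\delta\le\eps$ and $nT(2a+\Lambda/\eps)\sqrt\delta\le1$. Write $\pi_i(\tau):=e^{\ell_i(P(\tau))}$ and $\pi_{n+1}:=0$. By Proposition \ref{prop:ric}(a), $\pi_{k+1}\le\eps\pi_k$ on $[s,s+T]$. Hence the spectral subspace $V(\tau)$ of the $k$ largest eigenvalues of $P(\tau)$ is well defined on that interval. Put $\Pi:=\Pi_{V(\tau)}$.

\smallskip\noindent\textbf{The derivative of $L_k$.} By (F2) and \eqref{eq:ric}, almost everywhere,
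\[
-\frac{\mathrm d}{\mathrm d\tau}L_k(P)=2\tr(A\Pi)-\sum_j\lambda_j\tr\big[(E_j^\T PE_j)^{-1}Z_j\big],\qquad Z_j:=E_j^\T P\Pi E_j.
\]
We have $E_j^\T PE_j\preceq Z_j+\eps\pi_kI$ and $Z_j\succeq\pi_kE_j^\T\Pi E_j$. The last trace is therefore at least $r_\eps(Z_j/\pi_k)\ge r_\eps(E_j^\T\Pi E_j)$. Consequently,
\begin{equation}\label{eq:dLk}
-\frac{\mathrm d}{\mathrm d\tau}L_k(P(\tau))\le f_\eps(\tau,V(\tau)).
\end{equation}

\smallskip\noindent\textbf{Comparison with an adjoint family.} Let $U(\cdot)$ be the adjoint family with $U(s+T)=V(s+T)$. If $w$ is a unit vector orthogonal to $U(\tau)$, then $w':=\Phi(s+T,\tau)w$ is orthogonal to $V(s+T)$. Proposition \ref{prop:ric}(a) yields
\[
e^{-cT}\pi_k(s)|\Pi w|^2\le|w|^2_{P(\tau)}\le|w'|^2_{P(s+T)}\le e^{2aT}\pi_{k+1}(s+T)\le e^{2cT}\pi_{k+1}(s).
\]
Thus $|\Pi w|^2\le\delta$, and (F3) gives $\|\Pi_{V(\tau)}-\Pi_{U(\tau)}\|\le\sqrt\delta$. This bound is trivial when $k=n$. By \eqref{eq:lip}, $f_\eps(\tau,V(\tau))\le f_\eps(\tau,U(\tau))+1/T$. Integrating \eqref{eq:dLk} over $[s,s+T]$ concludes the proof.
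\end{proof}

Gaps may open and close in the course of time, and they may move from one index to another. The next proof handles all these cases with a single potential function.

\begin{theorem}\label{th:twosided}
For every $T>0$ and $\eps\in(0,1)$ there exists $C$, depending only on $n,a,\Lambda,T,\eps$, such that
\[
D_0(s,t)\le L(P(s;t))\le C+\frac1T\int_s^t\big(1+D_\eps(\tau,\tau+T)\big)\dd\tau\qquad\text{for all }0\le s\le t.
\]
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{lem:lower} with $\eps=0$. For the upper bound, take $g$ from Lemma \ref{lem:gap} and define
\[
\Psi(\tau):=\max_{0\le k\le n}\big[L_k(P(\tau;t))-g\,k(n-k)\big].
\]
This function is nonnegative and $nc$-Lipschitz. Moreover, $\Psi(t)=0$ and $L(P(\tau;t))\le\Psi(\tau)+gn^2$. We claim that
\begin{equation}\label{eq:step}
\Psi(\tau)\le\Psi(\tau+T)+1+D_\eps(\tau,\tau+T)\qquad\text{for }\tau+T\le t.
\end{equation}

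Let $k$ attain the maximum at time $\tau$. If $k=0$, then $\Psi(\tau)=0$ and \eqref{eq:step} is clear. If $0<k<n$, compare the index $k$ with $k-1$ and with $k+1$, and add the two inequalities. The second difference of $k(n-k)$ equals $-2$, so at $P(\tau;t)$ we have
\[
\ell_k-\ell_{k+1}=2L_k-L_{k-1}-L_{k+1}\ge2g.
\]
Lemma \ref{lem:gap} therefore applies whenever $k\ge1$. Subtracting $gk(n-k)$ from its conclusion gives \eqref{eq:step}.

If $t-s\ge T$, we integrate \eqref{eq:step} over $[s,t-T]$ and use the Lipschitz bound to get
\[
T\Psi(s)-ncT^2\le\int_s^{s+T}\Psi-\int_{t-T}^t\Psi\le\int_s^t\big(1+D_\eps(\tau,\tau+T)\big)\dd\tau.
\]
If $t-s<T$, then $\Psi(s)\le ncT$. The result follows with $C:=gn^2+ncT$.
\end{proof}

\subsection{Stabilization}

We can now state the main result. Statement (c) below is the type of Lyapunov condition that \cite{Briat21} converts into a differential linear matrix inequality. The new statement is (d).

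\begin{theorem}\label{th:main}
For the system \eqref{eq:sys}, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The system is uniformly exponentially mean-square stabilizable.
\item There exist bounded measurable gains $K_j$ for which \eqref{eq:moment} is uniformly exponentially stable.
\item There exist bounded measurable gains $K_j$, scalars $\alpha_1,\alpha_2>0$ and a Lipschitz function $\bar P$ such that $\alpha_1I\preceq\bar P\preceq\alpha_2I$ and, almost everywhere,
\[
\dot{\bar P}+A^\T\bar P+\bar PA+\sum_j\lambda_j(J_j^\T\bar PJ_j-\bar P)\preceq-I.
\]
\item There exist $T,\eps>0$ such that, for every $s\ge0$ and every adjoint family $U(\cdot)\ne\{0\}$,
\begin{equation}\label{eq:criterion}
\int_s^{s+T}\Big[2\tr(A\Pi_{U(\tau)})-\sum_j\lambda_j\,r_\eps(E_j^\T\Pi_{U(\tau)}E_j)\Big]\dd\tau\le-1.
\end{equation}
\end{enumerate}
The constants $(\alpha,\beta)$ in (a) and $(T,\eps)$ in (d) can be chosen in terms of each other and of $n,a,\Lambda$.
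\end{theorem}
\begin{proof}
\textbf{Proof that (a) implies (d).} Choose $T>0$ with $\beta e^{-\alpha T}\le e^{-2}$. By Proposition \ref{prop:ric}(b), $P(s;s+T)\preceq e^{-2}I$. Hence $L_k(P(s;s+T))\le-2$ for all $k\ge1$. Lemma \ref{lem:lower} gives \eqref{eq:criterion} as soon as $\eps n\Lambda Te^{2cT}\le1$.

\smallskip\noindent\textbf{Proof that (d) implies (b).} Decreasing $\eps$ preserves (d), so assume $\eps<1$. Apply the shift of Proposition \ref{prop:ric}(c) with $\gamma=-1/(nT)$. The shifted system satisfies $d_\eps(s,s+T,U)\le0$ for all $s$ and $U$. Adding consecutive windows shows that it satisfies $D_\eps(\tau,\tau+2nT)=0$. We apply Theorem \ref{th:twosided} to it with window length $2nT$. For the original system, this gives
\[
\ell_1(P(s;t))+\frac{t-s}{nT}\le C+\frac{t-s}{2nT}.
\]
Hence there is $T_1>0$ such that $P(s;s+T_1)\preceq I/2$ for all $s$.

On $[iT_1,(i+1)T_1)$, use the gains of Proposition \ref{prop:ric}(b) associated with $P(\cdot\,;(i+1)T_1)$. Their norms are at most $e^{2cT_1}$, and $\tr X((i+1)T_1)\le\frac12\tr X(iT_1)$. Since the coefficients of \eqref{eq:moment} are bounded, (b) follows.

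\smallskip\noindent\textbf{Proof that (b) implies (c) and (c) implies (a).} As in \cite{Briat21}, define $\bar P$ by requiring $\tr(\bar P(s)X(s))=\int_s^\infty\tr X(t)\dd t$ for all solutions of \eqref{eq:moment}. It is bounded by (b). It satisfies $\bar P\succeq I/c$, because $\tr\dot X\ge-c\tr X$ when $X\succeq0$. Differentiating in $s$ gives (c) with equality. Conversely, (c) and \eqref{eq:ito} show that $\E|z(t)|^2_{\bar P(t)}$ decays at least at rate $1/\alpha_2$, which gives (a).
\end{proof}

The gain constructed at time $t$ depends only on the coefficients over $[t,t+T_1]$. The criterion also determines the best possible exponent.

\begin{corollary}\label{cor:rate}
Let $\gamma^\star$ be the infimum of the $\gamma\in\R$ for which Definition \ref{def:stab} holds with $e^{\gamma(t-s)}$ in place of $e^{-\alpha(t-s)}$. Then
\[
\gamma^\star=\inf_{T,\eps>0}\ \sup_{s\ge0,\ U\ne\{0\}}\frac{d_\eps(s,s+T,U)}{T\dim U}.
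\]
\end{corollary}
\begin{proof}
We have $\gamma>\gamma^\star$ if and only if the system with drift $A-\gamma I/2$ is stabilizable. By Theorem \ref{th:main}, this means that $d_\eps(s,s+T,U)-\gamma T\dim U\le-1$ for some $T,\eps$, all $s$ and all $U\ne\{0\}$. Windows can be added, so $-1$ may be replaced by any negative constant. The condition therefore says that $\gamma$ exceeds the right-hand side.
\end{proof}

\section{Linear Systems Driven by a Flow}\label{sec:flow}

We now derive spectral conditions. Theorem \ref{th:spectrum} computes all the exponents of the Riccati equation for a given ergodic measure. Theorem \ref{th:uniform} then removes the parameters $T$ and $\eps$ from the criterion.

\subsection{Preliminaries}

Let $(\theta_t)_{t\in\R}$ be a continuous flow on a compact metric space $\Omega$. Let $A$, $E_j$ and $\lambda_j\ge0$ be continuous functions on $\Omega$, with $E_j^\T E_j=I$. Each $\omega\in\Omega$ defines a system \eqref{eq:sys} whose coefficients are evaluated at $\theta_t\omega$. We denote its transition matrix by $\Phi_\omega$ and its Riccati solution by $P_\omega$.

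The adjoint families are the orbits of the continuous flow
\[
\Theta_t(\omega,U):=(\theta_t\omega,\Phi_\omega(0,t)^\T U)
\]
on $\Omega\times\G$. We view $f_\eps$ as a function on this space. It is continuous for $\eps>0$, so its decreasing limit $f_0$ is upper semicontinuous.

\begin{definition}
Let $\mu$ be an ergodic invariant probability measure on $\Omega$. An \emph{invariant subbundle} is a Borel map $U:\Omega\to\G$ such that, for each $t$, $\Phi_\omega(0,t)^\T U(\omega)=U(\theta_t\omega)$ for $\mu$-almost every $\omega$. Its dimension is almost everywhere constant. Its \emph{degree} is
\[
\deg U:=\int f_0(\omega,U(\omega))\dd\mu=2\int\tr(A\Pi_U)\dd\mu-\sum_j\int\lambda_j\dim(E_j^\T U)\dd\mu .
\]
\end{definition}

\subsection{Spectral analysis}

Let $\mathcal M_\mu$ be the set of $\Theta$-invariant probability measures on $\Omega\times\G$ with marginal $\mu$ on $\Omega$. It is nonempty and weakly compact. Its elements need not be carried by subbundles, but one of the maximizers of the volume balance is.

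\begin{lemma}\label{lem:HN}
There is an invariant subbundle $U$ such that $\deg U=\max_{\nu\in\mathcal M_\mu}\int f_0\dd\nu$.
\end{lemma}
\begin{proof}
By upper semicontinuity, the maximizers form a nonempty compact set. Among them choose $\nu$ maximizing $\int\dim U\dd\nu$, and disintegrate it into measures $\nu_\omega$ on $\G$. By invariance and uniqueness of disintegration, $\Phi_\omega(0,t)^\T$ maps $\nu_\omega$ to $\nu_{\theta_t\omega}$ almost everywhere. Therefore the measure $\tilde\nu$ on triples $(\omega,U,U')$, with marginal $\mu$ and fibres $\nu_\omega\otimes\nu_\omega$, is invariant. Sum and intersection are Borel maps that commute with the flow. Hence the images $\nu^+$ and $\nu^\cap$ of $\tilde\nu$ under these maps belong to $\mathcal M_\mu$. We claim that
\begin{equation}\label{eq:super}
\int f_0\dd\nu^++\int f_0\dd\nu^\cap\ge2\int f_0\dd\nu .
\end{equation}

For the rank terms, note that $E_j^\T(U+U')=E_j^\T U+E_j^\T U'$ and $E_j^\T(U\cap U')\subset E_j^\T U\cap E_j^\T U'$. Thus
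\[
\dim E_j^\T(U+U')+\dim E_j^\T(U\cap U')\le\dim E_j^\T U+\dim E_j^\T U'.
\]

For the trace terms, take a basis $Y_0$ of $U\cap U'$. Complete it to bases $[Y_0\ Y_1]$ of $U$ and $[Y_0\ Y_2]$ of $U'$. Write $\Gamma(Y):=\log\det(Y^\T Y)$, with value $0$ for an empty basis. The number
\[
b(U,U'):=\Gamma([Y_0\ Y_1\ Y_2])+\Gamma(Y_0)-\Gamma([Y_0\ Y_1])-\Gamma([Y_0\ Y_2])
\]
does not depend on the chosen bases, and defines a finite Borel function. By \eqref{eq:liouville}, its derivative along the flow is the bounded function
\[
\dot b=2\tr\big[A(\Pi_U+\Pi_{U'}-\Pi_{U+U'}-\Pi_{U\cap U'})\big].
\]
Let $b_t$ be the value of $b$ after time $t$. The functions $(b_t-b)/t$ are uniformly bounded and have integral $\int\dot b\dd\tilde\nu$. They tend to $0$ in probability as $t\to\infty$, since $b_t$ and $b$ have the same law. Hence $\int\dot b\dd\tilde\nu=0$, which proves \eqref{eq:super}.

By \eqref{eq:super}, $\nu^+$ is also a maximizer. The choice of $\nu$ then gives $\int\dim(U+U')\dd\tilde\nu\le\int\dim U\dd\tilde\nu$. So $U'\subset U$ almost surely, and $U=U'$ by symmetry. Almost every $\nu_\omega$ is therefore a Dirac mass, and these masses define the required subbundle.
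\end{proof}

\begin{theorem}\label{th:spectrum}
Let $\mu$ be ergodic. There are constants $\kappa_1(\mu)\ge\dots\ge\kappa_n(\mu)$ such that $\ell_i(P_\omega(0;t))/t\to\kappa_i(\mu)$ as $t\to\infty$, for $\mu$-almost every $\omega$. They are determined by
\begin{equation}\label{eq:polygon}
\sum_{i=1}^n(\kappa_i(\mu)-\gamma)^+=\max_U\,(\deg U-\gamma\dim U),\qquad\gamma\in\R,
\end{equation}
where $U$ ranges over the invariant subbundles. In particular,
\begin{equation}\label{eq:top}
\kappa_1(\mu)=\max_{U\ne\{0\}}\frac{\deg U}{\dim U}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Delta$ be the maximum in Lemma \ref{lem:HN}. The graph of any invariant subbundle carries an element of $\mathcal M_\mu$, so $\Delta=\max_U\deg U$. We first prove that $L(P_\omega(0;t))/t\to\Delta$ almost everywhere.

\smallskip\noindent\textbf{Lower bound.} Apply Birkhoff's theorem to $f_0$ on the graph of the subbundle of Lemma \ref{lem:HN}. The first inequality of Theorem \ref{th:twosided} gives $\liminf L(P_\omega(0;t))/t\ge\Delta$.

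\smallskip\noindent\textbf{Upper bound.} Fix $\eps\in(0,1)$. For each integer $T\ge1$, choose a Borel maximizer $U_T(\omega)$ of $\int_0^Tf_\eps(\Theta_t(\omega,U))\dd t$. Let $\nu_T$ be the law of $\Theta_t(\omega,U_T(\omega))$, where $\omega$ has law $\mu$ and $t$ is independent and uniform on $[0,T]$. Theorem \ref{th:twosided} and Birkhoff's theorem give, almost everywhere,
\[
\limsup_{t\to\infty}\frac{L(P_\omega(0;t))}{t}\le\frac1T+\int f_\eps\dd\nu_T .
\]
The measure $\nu_T$ has marginal $\mu$. Its image under $\Theta_t$ differs from it by at most $2|t|/T$ in total variation. Hence any weak limit point $\nu^\eps$ as $T\to\infty$ lies in $\mathcal M_\mu$, and the upper limit is at most $\int f_\eps\dd\nu^\eps$.

Take $\eps_i\downarrow0$ such that $\nu^{\eps_i}\to\nu\in\mathcal M_\mu$. For fixed $\eps>0$ we have $f_{\eps_i}\le f_\eps$ for large $i$, so the upper limit is at most $\int f_\eps\dd\nu$. Letting $\eps\downarrow0$ bounds it by $\int f_0\dd\nu\le\Delta$.

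\smallskip\noindent\textbf{The individual exponents.} Apply the above to the shifts of Proposition \ref{prop:ric}(c). For each $\gamma$, the quantity $\sum_i(\ell_i(P_\omega(0;t))/t-\gamma)^+$ converges almost everywhere to the right-hand side of \eqref{eq:polygon}. The ordered vector $(\ell_i/t)_i$ stays in $[-c,c]^n$. An ordered vector $(x_i)$ is determined by the values of $\sum_i(x_i-\gamma)^+$ at rational $\gamma$. So there is only one limit point, it is the same for almost every $\omega$, and it satisfies \eqref{eq:polygon}.

Taking $\gamma=\kappa_1$ gives $\deg U\le\kappa_1\dim U$ for every $U$. Now let $k$ be the multiplicity of $\kappa_1$. Let $U$ attain the maximum at some $\gamma_0<\kappa_1$ that exceeds all the smaller exponents. Near $\gamma_0$, the affine function $\deg U-\gamma\dim U$ lies below $k(\kappa_1-\gamma)$, and the two agree at $\gamma_0$. They therefore coincide, which proves \eqref{eq:top}.
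\end{proof}

When all rates vanish, $P_\omega(0;t)=\Phi_\omega(t,0)^\T\Phi_\omega(t,0)$ and the $\kappa_i$ are twice the Lyapunov exponents. In general, \eqref{eq:polygon} says that they are the slopes of the concave envelope of the points $(\dim U,\deg U)$. This is a dynamical counterpart of the Harder--Narasimhan polygon.

\subsection{Stabilization}

\begin{theorem}\label{th:uniform}
For the family of systems indexed by $\Omega$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The family is stabilizable, that is, Definition \ref{def:stab} holds for every $\omega$ with common constants $\alpha,\beta$.
\item We have $\kappa_1(\mu)<0$ for every ergodic measure $\mu$.
\item We have $\deg U<0$ for every ergodic measure $\mu$ and every nonzero invariant subbundle $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statements (b) and (c) are equivalent by \eqref{eq:top}. By Proposition \ref{prop:ric}(b), statement (a) implies $\kappa_1(\mu)\le-\alpha$ for all $\mu$.

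\smallskip\noindent\textbf{Proof that (b) implies (a).} Assume that (a) fails. By Theorem \ref{th:main}, no pair $(T,\eps)$ satisfies \eqref{eq:criterion} for all $\omega$. So for each integer $i\ge1$ there are $\omega_i$ and $U_i\ne\{0\}$ with
\[
\int_0^if_{1/i}(\Theta_t(\omega_i,U_i))\dd t>-1.
\]
Let $\nu$ be a weak limit point of the empirical measures of these orbit segments. It is invariant and is carried by nonzero subspaces. Since $f_\eps\ge f_{1/i}$ for large $i$, we have $\int f_\eps\dd\nu\ge0$ for every $\eps>0$. Hence $\int f_0\dd\nu\ge0$.

Passing to an ergodic component, we may assume that $\nu$ is ergodic. It is then carried by subspaces of one dimension $k\ge1$, and its marginal $\mu$ is ergodic. At a $\nu$-typical point, Birkhoff's theorem and Lemma \ref{lem:lower} with $\eps=0$ give $\kappa_1(\mu)+\dots+\kappa_k(\mu)\ge0$. Thus (b) fails.
\end{proof}

\section{Applications to Sampled-Data Systems}\label{sec:appl}

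We return to the sampled-data problem of \cite{Briat21}, without Brownian terms and with several clocks. We first express the criterion in terms of the plant. We then compute the critical rate for one input, and finally compare Poissonian sampling with other sampling schemes.

\subsection{Time-varying plants with asynchronous Poissonian sampling}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=F(t)x+B(t)u,\qquad u\in\R^m,
\end{equation}
with $F$ and $B$ bounded and measurable. At each tick of clock $j$, the components of $u$ indexed by $I_j\subset\{1,\dots,m\}$ are overwritten. They are held constant otherwise. The groups $I_j$ may overlap. This is the system \eqref{eq:sys} with
\[
z=\begin{bmatrix}x\\u\end{bmatrix},\qquad A=\begin{bmatrix}F&B\\0&0\end{bmatrix},
\]
where $E_j$ consists of the coordinate vectors of the inputs in $I_j$. Theorem \ref{th:main} applies without further assumptions. The adjoint solutions $(p,q)$ obey
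\begin{equation}\label{eq:adj}
\dot p=-F^\T p,\qquad\dot q=-B^\T p.
\end{equation}

\begin{example}[The regularization is needed]
Take $\dot x=x+e^{-t}u$ with one clock of constant rate $\lambda$. For a nonzero solution of \eqref{eq:adj}, $q$ vanishes at most once. Every nonzero adjoint family thus has input rank one almost everywhere, and \eqref{eq:criterion} holds with $\eps=0$ when $\lambda$ is large. However, the plant is not stabilizable. Indeed, if $z(s)=(1,0)$ and $\E u^2\le\beta$, then $\E x(t)\ge e^{t-s}(1-e^{-s}\sqrt\beta/2)$. This diverges when $s$ is large.
\end{example}

For the rest of this subsection and the next, $F$, $B$ and $\lambda_j$ are driven by a flow as in Section \ref{sec:flow}. We use the following parts of Oseledets' theorem \cite[Chapter 3]{Arnold98}, for an ergodic $\mu$ and an invariant subbundle $U$.
\begin{itemize}
\item For almost every $\omega$, each nonzero adjoint solution $y$ starting in $U(\omega)$ has an exponent $\lim_{t\to\infty}t^{-1}\log|y(t)|$.
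\item Counted with multiplicity, these exponents are constant. Their sum is the growth rate of volume in $U$, which is $-\int\tr(A\Pi_U)\dd\mu$ by \eqref{eq:liouville}.
\item The exponentially decaying solutions form an invariant subbundle $U^-\subset U$, whose exponents are the negative exponents of $U$.
\end{itemize}
The same facts apply to $\dot p=-F^\T p$, whose exponents are the negatives of the Lyapunov exponents $\chi_i(\mu)$ of the plant.

Let $\mathcal V(\omega)$ be the space of initial values of exponentially decaying solutions of $\dot p=-F^\T p$. It represents the unstable modes of the plant. For an invariant subbundle $V\subset\mathcal V$, let $\chi(V):=\int\tr(F\Pi_V)\dd\mu$, which is the sum of the corresponding Lyapunov exponents. Define
\[
H(\omega):\mathcal V(\omega)\to\R^m,\qquad H(\omega)p(0):=\int_0^\infty B(\theta_t\omega)^\T p(t)\dd t,
\]
and let $H_j$ consist of the rows of $H$ indexed by $I_j$. This map measures the effect of an indefinitely held input on the unstable modes.

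\begin{theorem}\label{th:plant}
Assume that the groups $I_j$ cover all inputs and that all $\lambda_j$ are positive. Let $\mu$ be an ergodic measure for which the plant has no zero Lyapunov exponent. Then the following statements are equivalent:
\begin{enumerate}[(a)]
\item We have $\kappa_1(\mu)<0$.
\item Every nonzero invariant subbundle $V\subset\mathcal V$ satisfies
\[
2\chi(V)<\sum_j\int\lambda_j\dim(H_jV)\dd\mu .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A solution of \eqref{eq:adj} decays exponentially if and only if $p(0)\in\mathcal V$ and $q(0)=Hp(0)$. It then has the same exponent as $p$. Hence the invariant subbundles made of decaying solutions are exactly the graphs $\hat V$ of $H$ over the invariant subbundles $V\subset\mathcal V$, and
\begin{equation}\label{eq:graph}
\deg\hat V=2\chi(V)-\sum_j\int\lambda_j\dim(H_jV)\dd\mu .
\end{equation}
By \eqref{eq:top}, (a) implies (b).

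Conversely, assume (b). Let $U\ne\{0\}$ be an invariant subbundle, and write $U^-=\hat V$. By Oseledets' theorem,
\begin{equation}\label{eq:tracebound}
\int\tr(A\Pi_U)\dd\mu\le\chi(V).
\end{equation}
The input ranks of $U$ are at least those of $U^-$, so $\deg U\le\deg\hat V$. If $V\ne\{0\}$, this is negative by (b).

Suppose that $V=\{0\}$ and $\deg U=0$. Then all exponents of $U$ are zero and all its input ranks vanish almost everywhere. For almost every $\omega$, the solutions in $U$ therefore have $q\equiv0$. They give solutions of $\dot p=-F^\T p$ with exponent zero, contrary to the assumption. Hence $\deg U<0$ in all cases, and \eqref{eq:top} gives (a).
\end{proof}

Suppose in addition that the $k$ positive Lyapunov exponents are simple. By the two-sided version of Oseledets' theorem, the invariant subbundles of $\mathcal V$ are then the sums of its Oseledets lines. For constant rates, statement (b) becomes a list of $2^k-1$ linear inequalities in $\lambda_1,\dots,\lambda_N$.

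\begin{example}[Frozen plants are misleading]
Let $F=I_2$, $w(t):=(\cos t,\sin t)^\T$ and $W:=ww^\T$. One clock of constant rate $\lambda$ refreshes both inputs. Here $\Omega$ is a circle with a unique invariant measure. The invariant subbundles of the plant are the constant subspaces $V$, and $\chi(V)=\dim V$. We apply Theorems \ref{th:uniform} and \ref{th:plant}.

For $B=W-\dot W$ we have $\det B\equiv-1$. Each frozen plant has an invertible $H$, so it is stabilizable exactly when $\lambda>2$. For the periodic plant, however, $H(t)=\int_0^\infty e^{-\tau}B(t+\tau)\dd\tau=W(t)$ has rank one. The lines require $\lambda>2$ and the whole plane requires $\lambda>4$. The critical rate is thus $4$.

For $B=W$, no frozen plant is stabilizable at any rate. Yet $H(t)\succ0$, so the periodic plant is stabilizable exactly when $\lambda>2$.
\end{example}

\subsection{The critical sampling rate}

Let $h:=\sup_\mu\sum_i\chi_i(\mu)^+$, where $\mu$ ranges over the ergodic measures. We say that the plant has the \emph{unique continuation property} if, for every $\omega$ and every nonzero solution of $\dot p=-F^\T p$, we have $B^\T p\ne0$ for almost every $t$. This holds, for example, when the coefficients are analytic in time and the plant is controllable for every $\omega$.

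\begin{corollary}\label{cor:entropy}
Assume that the plant is driven by a flow as in Section \ref{sec:flow} and has the unique continuation property. Let one clock of constant rate $\lambda>0$ refresh all $m$ inputs. Then the family is stabilizable if $\lambda>2h$, and only if $m\lambda>2h$. In particular, for $m=1$ it is stabilizable if and only if $\lambda>2h$.
\end{corollary}
\begin{proof}
The relations \eqref{eq:graph} and \eqref{eq:tracebound} did not use the absence of zero exponents. Consider a solution of \eqref{eq:adj} whose component $q$ vanishes on a set of positive measure. Then $\dot q=-B^\T p$ vanishes almost everywhere on that set. Hence $p\equiv0$, and then $q\equiv0$. Every nonzero adjoint family therefore has input rank at least one at almost every time. By invariance and \eqref{eq:tracebound}, $\deg U\le2h-\lambda$ for every nonzero invariant subbundle. Sufficiency follows from Theorem \ref{th:uniform}.

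Conversely, if the family is stabilizable, then $\kappa_1(\mu)\le-\alpha$ for all $\mu$. When $\mathcal V\ne\{0\}$, we apply \eqref{eq:top} and \eqref{eq:graph} with $V=\mathcal V$ to get $2\sum_i\chi_i(\mu)^+-m\lambda\le-\alpha$. So either $h=0$ or $2h\le m\lambda-\alpha$.
\end{proof}

\subsection{Other sampling schemes}

Exactly periodic sampling stabilizes a controllable time-invariant plant for all periods outside a discrete set \cite{Kalman63}, so it has no minimal rate. We now show that, in the worst case over plants, any fixed amount of smooth jitter restores the limit $2h$.

\begin{definition}
Let $R>0$. An \emph{$R$-regular scheme} consists of a filtration $(\mathcal F_k)$, instants $0=t_0<t_1<\dots$, and values $u_k$ held on $[t_k,t_{k+1})$. We require that $t_k$ and $u_k$ be $\mathcal F_k$-measurable. We also require that the conditional law of $t_{k+1}-t_k$ given $\mathcal F_k$ have a density whose total variation on $\R$ is at most $R$.
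\end{definition}

A Poisson clock of rate $\lambda$ is $2\lambda$-regular. A scheme that chooses the next instant from the whole past, and then suffers an independent uniform delay of width $w$, is $(2/w)$-regular.

\begin{theorem}\label{th:clocks}
For all $h,R,\delta>0$ there is a controllable time-invariant single-input plant $(F,B)$, with $\tr F=h$ and all eigenvalues in the open right half-plane, that has the following property. For every $R$-regular scheme and every $x(0)$ outside the line spanned by $F^{-1}B$, almost surely,
\[
\limsup_{k\to\infty}\frac{k}{t_k}<\frac{2h}{1+\delta}\quad\Longrightarrow\quad\liminf_{k\to\infty}\frac{\log|x(t_k)|}{t_k}>0.
\]
\end{theorem}
\begin{proof}
In this proof $n\ge4$ is even and denotes the order of the plant. Let $\mathcal L:=\{\pm2^j:0\le j<n/2\}$ and $\varpi>0$. In complex coordinates with $x_{-l}=\bar x_l$, consider the real plant
\[
\dot x_l=(h/n+\mathrm i\varpi l)x_l+u,\qquad l\in\mathcal L .
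\]
Its input vector is the all-ones vector $\mathbf 1$. It is controllable because its eigenvalues are distinct.

\smallskip\noindent\textbf{The effect of one sample.} The vector $\zeta:=Fx+\mathbf 1u$ obeys $\dot\zeta=F\zeta$ between samples, and it jumps along $\mathbf 1$. Let $\sigma_k$ be the distance from $\zeta(t_k)$ to the line $\mathbb C\mathbf 1$. It is unaffected by the jump, and we have $\sigma_k\le\|F\||x(t_k)|$ and $\sigma_0>0$. When $\sigma_k>0$, let $w$ be the unit vector along $\zeta(t_k^+)$. Put
\[
\psi:=\varpi(t_{k+1}-t_k),\qquad b:=\frac1n\Big|\sum_lw_le^{\mathrm il\psi}\Big|^2,\qquad Y_k:=-\log(1-b).
\]
Since $|\zeta(t_k^+)|\ge\sigma_k$, we have
\begin{equation}\label{eq:sigma}
\log\sigma_{k+1}^2\ge\log\sigma_k^2+\frac{2h}{n}(t_{k+1}-t_k)-Y_k .
\end{equation}

\smallskip\noindent\textbf{A uniform phase.} Suppose first that $w$ is fixed and $\psi$ is uniform modulo $2\pi$. Then $\E b=1/n$. A sum $2^i+2^j$ determines the pair $\{i,j\}$. So a trigonometric polynomial with frequencies $2^j$ has $L^4$ norm at most $2^{1/4}$ times its $L^2$ norm. Splitting into positive and negative frequencies gives $\E b^2\le8/n^2$. In particular, $\Prob(b\ge1/2)\le32/n^2$.

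Next, let $r\le1/(5\sqrt n)$ and suppose that $1-b\le r^2$. The vector $(w_le^{\mathrm il\psi})_l$ is then within distance $r$ of a constant vector whose entries have modulus at least $1/\sqrt{2n}$. Hence
\[
|w_2|\ge\frac{1}{2\sqrt n},\qquad|w_1-w_2e^{\mathrm i\psi}|\le\sqrt2\,r.
\]
So $e^{\mathrm i\psi}$ lies in a fixed disc of radius $2\sqrt{2n}\,r$. The probability of this event is at most the radius. Thus $\Prob(1-b\le r^2)\le5\sqrt n\,r$, and this bound is trivial for larger $r$.

It follows that
\[
\Prob(Y_k\ge y)\le\min\{32/n^2,\ 5\sqrt n\,e^{-y/2}\}\qquad\text{for }y\ge\log2.
\]
Also, $Y_k\le b+b^2$ when $b\le1/2$. Splitting the tail integral at $y=5\log n$ gives
\[
\E Y_k\le\frac1n+\frac{160\log n+18}{n^2}.
\]
The tail bound also bounds $\E Y_k^2$ independently of $w$.

\smallskip\noindent\textbf{The actual phase.} A density $\varrho$ of total variation at most $R$ satisfies $\tau\sum_{i\in\mathbb Z}\varrho(t+i\tau)\le1+R\tau$ for all $t$ and $\tau>0$. Take $\tau=2\pi/\varpi$. Given $\mathcal F_k$, the density of $\psi$ modulo $2\pi$ is then at most $1+2\pi R/\varpi$ times the uniform one, and $w$ is $\mathcal F_k$-measurable. For $n$ and $\varpi$ large enough, we obtain $\E[Y_k\mid\mathcal F_k]\le(1+\delta)/n$, with uniformly bounded conditional second moments. In particular, all $\sigma_k$ are positive almost surely.

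The strong law for martingale differences gives $\limsup k^{-1}\sum_{i<k}Y_i\le(1+\delta)/n$ almost surely. Summing \eqref{eq:sigma}, we find that on the event in the statement
\[
\liminf_{k\to\infty}\frac{\log\sigma_k^2}{t_k}\ge\frac1n\Big(2h-(1+\delta)\limsup_{k\to\infty}\frac{k}{t_k}\Big)>0.
\]
Since $\sigma_k\le\|F\||x(t_k)|$, the result follows.
\end{proof}

By Corollary \ref{cor:entropy}, Poissonian sampling at any rate above $2h$ stabilizes this plant in mean square. It does the same for every plant covered by that corollary with the same value of $h$. For a fixed $R$, no $R$-regular scheme can therefore guarantee a smaller worst-case rate.

\section{Concluding statements and future works}

For deterministic time-varying plants with Poissonian sampling, the feasibility of the Lyapunov differential inequality is decided by a balance between volume growth and input rank. The same balance gives the optimal decay rate. When the coefficients are driven by a flow, it also gives the whole spectrum of the Riccati equation.

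Three limitations suggest further work. First, state-dependent Brownian noise adds terms $A_i^\T PA_i$ to \eqref{eq:ric}. In general these destroy both the determinant identity and the approximate invariance of the spectral subspaces, and we do not know what replaces \eqref{eq:criterion}. Second, our gains use a finite preview of the coefficients, and plants whose future is unknown require a different argument. Third, Theorem \ref{th:clocks} is a worst-case statement. It does not give an exact criterion for an individual time-varying plant under a clock with memory.

\begin{thebibliography}{99}
\bibitem{Arnold98} L. Arnold. \emph{Random Dynamical Systems}. Springer, 1998.
\bibitem{BCCT08} J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17 (2008), 1343--1415.
\bibitem{Bhatia97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
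\bibitem{Braslavsky07} J. H. Braslavsky, R. H. Middleton, J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. \emph{IEEE Trans. Automat. Control} 52 (2007), 1391--1403.
\bibitem{Briat21} C. Briat. Stability analysis and stabilization of linear symmetric matrix-valued continuous, discrete, and impulsive dynamical systems -- A unified approach for the stability analysis and the stabilization of linear systems. arXiv:2109.12661, 2021.
\bibitem{Cheng26} C. Cheng, X. Chen. Feedback stabilization for sampled linear systems with control-linear noise. arXiv:2609.30438, 2026.
\bibitem{Diwadkar14} A. Diwadkar, U. Vaidya. Stabilization of linear time varying systems over uncertain channels. \emph{Int. J. Robust Nonlinear Control} 24 (2014), 1205--1220.
\bibitem{Dragan13} V. Dragan, T. Morozan, A.-M. Stoica. \emph{Mathematical Methods in Robust Control of Linear Stochastic Systems}, 2nd ed. Springer, 2013.
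\bibitem{Elia05} N. Elia. Remote stabilization over fading channels. \emph{Systems Control Lett.} 54 (2005), 237--249.
\bibitem{HN75} G. Harder, M. S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. \emph{Math. Ann.} 212 (1975), 215--248.
\bibitem{Huff22} D. D. Huff, M. Fiacchini, J. M. Gomes da Silva Jr. Necessary and sufficient convex condition for the stabilization of linear sampled-data systems under Poisson sampling process. \emph{IEEE Control Syst. Lett.} 6 (2022), 3403--3408.
\bibitem{Kalman63} R. E. Kalman, Y. C. Ho, K. S. Narendra. Controllability of linear dynamical systems. \emph{Contrib. Differential Equations} 1 (1963), 189--213.
\bibitem{Sinopoli04} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, S. S. Sastry. Kalman filtering with intermittent observations. \emph{IEEE Trans. Automat. Control} 49 (2004), 1453--1464.
\bibitem{Sturman00} R. Sturman, J. Stark. Semi-uniform ergodic theorems and applications to forced systems. \emph{Nonlinearity} 13 (2000), 113--143.
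\bibitem{Tanwani18} A. Tanwani, D. Chatterjee, D. Liberzon. Stabilization of deterministic control systems under random sampling: overview and recent developments. In \emph{Uncertainty in Complex Networked Systems}, Birkh\"auser, 2018.
\bibitem{UY86} K. Uhlenbeck, S.-T. Yau. On the existence of Hermitian-Yang-Mills connections in stable vector bundles. \emph{Comm. Pure Appl. Math.} 39 (1986), S257--S293.
\bibitem{Willems76} J. L. Willems, J. C. Willems. Feedback stabilizability for stochastic systems with state and control dependent noise. \emph{Automatica} 12 (1976), 277--283.
\bibitem{Xiao12} N. Xiao, L. Xie, L. Qiu. Feedback stabilization of discrete-time networked systems over fading channels. \emph{IEEE Trans. Automat. Control} 57 (2012), 2176--2189.
\end{thebibliography}

\end{document}
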